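# Every Norm Has a Decomposable Minorant of Comparable Statistical Dimension: General Bounds and Application to Fourier Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for structured estimation are sharpest when the regularizing norm is decomposable, but most norms are not. We show that, at a fixed nonzero signal, decomposability costs only a universal constant. Every norm dominates a decomposable semi-norm that agrees with it at the signal, and whose tangent cone has the same statistical dimension $\delta$ up to a constant factor. The off-model part of this semi-norm has the Gaussian decay familiar from the $L_1$ norm. We also determine $\delta$, up to constants, from the dimension of the subdifferential and the length of one canonically scaled subgradient. As an application, $O((\delta+\log p)\log p)$ random Fourier or Hadamard measurements with random column signs recover a fixed signal in $\mathbb R^p$ with probability $1-1/p$, for every norm. This order is optimal in the worst case for independently sampled Hadamard rows. For sign-invariant norms the random signs can be dropped.

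## 1 Introduction

A basic problem in statistics and compressed sensing is to estimate a structured vector $\theta^*\in\mathbb R^p$ from $y=X\theta^*+\omega$, where the design $X$ has $n\ll p$ rows and $\omega$ is noise. The structure is encoded by a norm $R$, and a typical estimator is

$$\hat\theta\in\operatorname*{argmin}_\theta R(\theta)\quad\text{s.t.}\quad \|X\theta-y\|_2\le\epsilon .\tag{1}$$

When $\theta^*$ is feasible, the error of (1), like that of the generalized Dantzig selector, lies in the *tangent cone*

$$\mathcal T_R(\theta^*)=\operatorname{cl}\operatorname{cone}\{v : R(\theta^*+v)\le R(\theta^*)\}.\tag{2}$$

For Gaussian designs the analysis reduces to three geometric measures [9, 10]. They are the Gaussian width $w(\Omega_R)$ of the unit ball, the width $w(\mathcal C_R(\theta^*))$ of the cap $\mathcal T_R(\theta^*)\cap\mathbb S^{p-1}$, and the restricted norm compatibility $\Psi_R(\theta^*)=\sup_{v\in\mathcal C_R(\theta^*)}R(v)$.

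Much more is known if $R$ is *decomposable*, meaning that $R(x+z)=R(x)+R(z)$ for $x$ in a model subspace $T\ni\theta^*$ and $z\in T^\perp$. The geometric measures then have simple bounds [8, 19]. For the $L_1$ and nuclear norms, dual certificates also handle designs far from Gaussian [7, 12].

Chen and Banerjee [10] found a bridge from non-decomposable norms to this setting. If $R$ is invariant under sign changes, one subgradient defines a weighted $L_1$ semi-norm whose tangent cone contains $\mathcal T_R(\theta^*)$. Their reduction needs sign invariance. Their upper and lower bounds also differ by a logarithm and by a ratio of subgradient entries, which can be arbitrarily large. This raises the question of whether some decomposable semi-norm can play the same role for every norm, without loss in the order of the sample complexity.

In this paper we show that one can. Let $\delta\approx w^2(\mathcal C_R(\theta^*))$ be the statistical dimension of (2). For every norm and every fixed $\theta^*\ne0$, we prove the following.

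- Up to universal constants, $\delta$ equals the codimension of the normal cone plus the squared length of its Gaussian barycenter (Theorem 3).
- A multiple of $R$ dominates a decomposable semi-norm $\bar R$, with equality at $\theta^*$. Its model subspace has dimension $O(\delta)$, its tangent cone has statistical dimension $O(\delta)$, and $\Psi_{\bar R}(\theta^*)=O(\sqrt\delta)$. Its unit ball in $T^\perp$ has width $O(\sqrt{\log(2+\delta)})$ (Theorem 7). None of these bounds involves $p$, and the logarithm is necessary (Theorem 8).
- For subsampled Fourier and Hadamard designs with random column signs, $n=O((\delta+\log p)\log p)$ gives exact recovery without noise, with probability $1-1/p$. With noise, the error is stable up to a polylogarithmic factor. No random signs are needed if $R$ is sign-invariant (Theorem 9). The sample size is optimal in the worst case (Theorem 10).

The closest general result for these designs is due to Oymak, Recht and Soltanolkotabi [20]. They obtain a full near-isometry from order $\delta\log^4p$ rows through the restricted isometry property. Better bounds for that property exist [14]. However, at sparsity $k$ it requires order $k\log k\log(p/k)$ Hadamard rows [4], which is two logarithms when $k$ is a power of $p$. To our knowledge, a single logarithm was previously available only for special structures, such as subspaces [24] and sparse vectors [7].

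The rest of the paper proceeds as follows. Section 2 collects background, Section 3 proves the general results, and Section 4 discusses their tightness. Section 5 treats Fourier sampling, and Section 6 concludes. Longer proofs are in the supplementary material.

## 2 Background

Throughout, $R$ is a norm on $\mathbb R^p$, $\theta^*\neq0$, and $\|\cdot\|$ is the Euclidean norm, with unit ball $\mathbb B$. The letters $c,C$ denote positive universal constants that may change between occurrences.

Write $\mathcal T=\mathcal T_R(\theta^*)$. Its polar is the *normal cone* $\mathcal N=\operatorname{cone}\partial R(\theta^*)$, which contains no line. For a standard Gaussian vector $g$, put

$$w(\mathcal A)=\mathbb E\sup_{v\in\mathcal A}\langle g,v\rangle,\qquad \delta=\delta(\mathcal T)=\mathbb E\operatorname{dist}^2(g,\mathcal N).$$

Then $w^2(\mathcal C_R(\theta^*))\le\delta\le w^2(\mathcal C_R(\theta^*))+1$ [2]. Since $-\theta^*\in\mathcal T$, we have $\delta\ge1/2$.

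For a subspace $F$, let $P_F$ be the orthogonal projection, and let $g_F=P_Fg$ have law $\gamma_F$. For a closed convex set $L$ with nonempty interior in $F$, let $\nu_L$ be $\gamma_F$ conditioned on $L$, and define

$$D(L)=\mathbb E\operatorname{dist}^2(g_F,L),\qquad \Delta(L)=\dim F-\operatorname{tr}\operatorname{Cov}(\nu_L).$$

We call $L$ a *symmetric body* if it is also compact and $L=-L$. We write $h_L$ for a support function and $\|\cdot\|_L$ for a gauge. The first lemma lists known results.

**Lemma 1**

(a) *(Brascamp–Lieb [6].) If $Z$ has density $e^{-V}$, with $V-\alpha\|\cdot\|^2/2$ convex and $\alpha>0$, then $\operatorname{Var}f(Z)\le\alpha^{-1}\mathbb E\|\nabla f(Z)\|^2$. In particular, $\operatorname{Cov}(\nu_L)\preceq I$.*

(b) *(Hargé [13].) If $Z\sim\nu_L$ and $\varphi$ is convex, then $\mathbb E\varphi(Z-\mathbb EZ)\le\mathbb E\varphi(g_F)$.*

(c) *(Cordero-Erausquin–Fradelizi–Maurey [11].) For a symmetric body $L$, the function $t\mapsto\log\gamma_F(e^tL)$ is concave.*

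(d) *(Slicing theorem [15].) An even log-concave probability density $f$ on $\mathbb R^k$ with covariance $\Sigma$ satisfies $c^k\le f(0)\sqrt{\det\Sigma}\le C^k$.*

Direct differentiation shows that the function in (c) has derivative $\Delta(e^tL)$. We also need two simple consequences of convexity.

**Lemma 2** *Let $Z\sim\nu_L$.*

(a) *If $L$ is symmetric, then $D(L)\le\Delta(L)$.*

(b) *Let $V:F\to F$ be smooth and Lipschitz. If $z+\varepsilon V(z)\in L$ for all $z\in L$ and $0<\varepsilon<1$, then $\mathbb E\operatorname{div}V(Z)\le\mathbb E\langle Z,V(Z)\rangle$.*

*Proof:* The function

$$\varphi_L(x)=\|x\|^2-\operatorname{dist}^2(x,L)=\sup_{z\in L}\big(2\langle x,z\rangle-\|z\|^2\big)\tag{3}$$

is convex, so (a) follows from Lemma 1(b). For small $\varepsilon$, the map $z\mapsto z+\varepsilon V(z)$ is injective and sends $L$ into $L$. Hence

$$\int_L e^{-\|z+\varepsilon V(z)\|^2/2}\det(I+\varepsilon\nabla V(z))\,dz\le\int_Le^{-\|z\|^2/2}\,dz .$$

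Differentiating at $\varepsilon=0$ gives (b). ∎

## 3 General Analysis for Arbitrary Norms

Let $H=\operatorname{span}\mathcal N$, and set

$$q=p-\dim H,\qquad b=\mathbb E\,[\,g_H\mid g_H\in\mathcal N\,].\tag{4}$$

The barycenter $b$ lies in the relative interior of $\mathcal N$, so it is a positive multiple of a subgradient. It replaces the subgradient chosen in [10].

### 3.1 Gaussian width of the spherical cap

**Theorem 3** *For every norm $R$ and every $\theta^*\ne0$,*

$$q+\tfrac15\|b\|^2\ \le\ \delta\ \le\ q+2\|b\|^2.\tag{5}$$

*Proof:* We have $\delta=q+\delta_H$ with $\delta_H=D(\mathcal N)$. Work inside $H$, and write $d=\dim H$ and $g=g_H$. Let $Z\sim\nu_{\mathcal N}$ be independent of $g$, and put $Y=Z-b$. Because $\mathcal N$ is a cone,

$$\mathbb E\|Z\|^2=d,\qquad \mathbb E\langle Y,Z\rangle=\mathbb E\|Y\|^2=d-\|b\|^2.\tag{6}$$

By Lemma 1(b) and (3),

$$d-\delta_H=\mathbb E\varphi_{\mathcal N}(g)\ge\mathbb E\varphi_{\mathcal N}(Y)\ge\mathbb E\big[2\langle Y,Z\rangle-\|Z\|^2\big]=d-2\|b\|^2 .$$

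This is the upper bound.

For the lower bound, let $\Pi$ be the projection onto the polar of $\mathcal N$ in $H$, and put $r(y)=\mathbb E\,\Pi(y+g)$. Since $I-\Pi$ is the projection onto $\mathcal N$, the field $V(z)=z-b-r(z-b)$ takes values in $\mathcal N$. Lemma 2(b), (6) and Gaussian integration by parts give

$$\|b\|^2+\mathbb E\langle Y,r(Y)\rangle+\langle b,\mathbb Er(Y)\rangle\le\mathbb E\operatorname{div}r(Y)=\mathbb E\langle g,\Pi(Y+g)\rangle .$$

The map $r$ is monotone and $\mathbb EY=0$, so $\mathbb E\langle Y,r(Y)\rangle=\mathbb E\langle Y,r(Y)-r(0)\rangle\ge0$. The function $\|\Pi(\cdot)\|^2$ is convex, so Lemma 1(b) gives $\mathbb E\|\Pi(Y+g)\|^2\le2\delta_H$. Finally, $\langle g,\Pi x\rangle\le\|\Pi g\|\,\|\Pi x\|$ for every $x$. By Cauchy–Schwarz,

$$\|b\|^2\le\|b\|\sqrt{2\delta_H}+\sqrt2\,\delta_H\le\tfrac12\|b\|^2+(1+\sqrt2)\delta_H .$$

Thus $\|b\|^2\le5\delta_H$. ∎

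**Example 1.1 ($L_1$ norm):** For $s$-sparse $\theta^*$, we have $q=s-1$ and $b=\bar t\operatorname{sign}(\theta^*)$. Here $\bar t$ is the mean of the density on $t>0$ proportional to $e^{-st^2/2}\,\mathbb P(|g_1|\le t)^{p-s}$. So the barycenter selects the threshold that is usually tuned by hand.

**Example 1.2 ($k$-support norm):** If $s<k$, the only subgradient is $\theta^*/\|\theta^*\|$. Then $q=p-1$, which recovers the cost of over-specifying $k$ found in [10].

### 3.2 The symmetric part of the normal cone

Sign invariance makes the subdifferential symmetric in the off-support coordinates. The next lemma shows that every normal cone has a large symmetric part. Its proof adapts the barycentric symmetrization of Milman and Pajor [18] from volume to Gaussian distance.

**Lemma 4** *The symmetric body $L_0=\{v\in H:\sqrt2\,b\pm v\in\mathcal N\}$ satisfies $D(L_0)\le\|b\|^2$.*

*Proof:* For $x$ in the relative interior of $\mathcal N$, let $L(x)=\{v\in H:x\pm v\in\mathcal N\}$. This is a symmetric body, since $\mathcal N$ contains no line.

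Take independent $Z,Z'\sim\nu_{\mathcal N}$, and put $S=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$. Given $S=x$, the law of $V$ is $\nu_{L(x)}$. The set $\{(x,v):v\in L(x)\}$ is convex, so $x\mapsto D(L(x))$ is convex. Jensen's inequality, Lemma 2(a) and (6) now give

$$D(L(\sqrt2\,b))\le\mathbb E\,D(L(S))\le\dim H-\mathbb E\|V\|^2=\|b\|^2.\qquad\blacksquare$$

The body $L_0$ may be extremely thin in some directions. We cannot correct this by a linear map, because the design fixes the Euclidean structure. Instead we remove the thin directions by taking a section.

**Lemma 5** *Let $L$ be a symmetric body in $F$.*

(a) *$\Delta(5L)\le10\,D(L)$.*

(b) *$\Delta(2(L\cap E))\le2\Delta(L)$ for every subspace $E\subseteq F$.*

(c) *Some subspace $E\subseteq F$ of codimension at most $4\Delta(L)$ satisfies $\operatorname{Cov}(\nu_{L\cap E})\succeq c_0I_E$, where $c_0\in(0,\frac12]$ is universal.*

A body with no thin directions absorbs Gaussian vectors as quickly as a cube does.

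**Lemma 6** *Let $M$ be a symmetric body in $E$ with $\operatorname{Cov}(\nu_M)\succeq c_0I_E$. Then*

$$D(\lambda M)\le C\Delta(M)e^{-c\lambda^2}\quad(\lambda\ge1),\qquad \mathbb E\|g_E\|_M^2\le C\log(2+\Delta(M)).$$

Both lemmas are proved in the supplementary material. The proof of Lemma 6 uses Eldan's stochastic localization. It follows Bizeul and Klartag [3] and the eigenvalue counting of Paouris and Pathak [21], with $\Delta(M)$ in place of the dimension. Related Gaussian comparisons appear in [25].

### 3.3 The decomposable minorant

**Theorem 7** *For every norm $R$ on $\mathbb R^p$ and every $\theta^*\neq0$, there are an orthogonal splitting $\mathbb R^p=T\oplus E$, a vector $u$, a symmetric body $M\subset E$ and a number $\tau>0$ such that*

$$\theta^*,u\in T,\qquad u+M\subseteq\tau\,\partial R(\theta^*),\tag{7}$$

*and*

$$\dim T+\|u\|^2\le C\delta,\qquad D(\lambda M)\le C\delta e^{-c\lambda^2}\ \ (\lambda\ge1),\qquad \mathbb E\|g_E\|_M^2\le C\log(2+\delta).\tag{8}$$

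*The semi-norm $\bar R(x)=|\langle u,x\rangle|+h_M(x)$ is decomposable over $T\oplus E$, and $\bar R\le\tau R$ with equality at $\theta^*$. Moreover,*

$$\mathcal T_R(\theta^*)\subseteq\mathcal T_{\bar R}(\theta^*)=\{v:h_M(v)\le-\langle u,v\rangle\},\tag{9}$$

$$\delta\le\delta(\mathcal T_{\bar R}(\theta^*))\le C\delta,\qquad\Psi_{\bar R}(\theta^*)\le C\sqrt\delta,\qquad w(\Omega_{\bar R}\cap E)\le C\sqrt{\log(2+\delta)}.\tag{10}$$

*Proof:* Put $L_1=5L_0$. Theorem 3 and Lemmas 4 and 5(a) give $\Delta(L_1)\le50\delta$. Let $F=H\cap\{b,\theta^*\}^\perp$ and $L_2=2(L_1\cap F)$. By Lemma 5(b), $\Delta(L_2)\le100\delta$.

Apply Lemma 5(c) to $L_2$ to obtain $E\subseteq F$, and set

$$T=E^\perp,\qquad M=L_2\cap E=2(L_1\cap E),\qquad u=10\sqrt2\,b .$$

Then $\dim T\le q+2+400\delta\le405\delta$ and $\|u\|^2\le1000\delta$. Lemma 5(b) also gives $\Delta(M)\le100\delta$, so Lemma 6 yields the rest of (8).

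Since $M\subseteq10L_0$, we have $u+M\subseteq\mathcal N$. All points of $u+M$ have the same inner product with $\theta^*$. Hence (7) holds with $\tau=\langle u,\theta^*\rangle/R(\theta^*)>0$.

By (7), $\tau R(x)\ge\langle u,x\rangle+h_M(x)$. Applying this to $\pm x$ gives $\bar R\le\tau R$, and equality holds at $\theta^*$. Decomposability follows from $u\in T$ and $M\subset E$. For small $v$,

$$\bar R(\theta^*+v)-\bar R(\theta^*)=\langle u,v\rangle+h_M(v),$$

which gives (9). The polar of $\mathcal T_{\bar R}(\theta^*)$ contains $u+M$, so

$$\delta\le\delta(\mathcal T_{\bar R}(\theta^*))\le\mathbb E\operatorname{dist}^2(g,u+M)=\dim T+\|u\|^2+D(M).\tag{11}$$

Finally, $\bar R(v)\le2\|u\|\|v\|$ on $\mathcal T_{\bar R}(\theta^*)$, and $w(\Omega_{\bar R}\cap E)=\mathbb E\|g_E\|_M$. This proves (10). ∎

**Example 2.1 ($L_1$ norm):** The usual calculation takes $T$ to be the coordinate subspace of the support, $u=t\operatorname{sign}(\theta^*)$ and $M=[-t,t]^{p-s}$. It bounds $\delta$ by $s+t^2s$ plus a term that decays like a Gaussian tail in $t$. The proof of [10, Theorem 4] has the same three terms. By (8) and (11), every norm admits such a calculation, and it gives the correct order of $\delta$.

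**Remark:** Like the weighted $L_1$ semi-norm of [10], $\bar R$ depends on $\theta^*$. It is a tool for analyzing the estimator based on $R$.

## 4 Tightness of the General Bounds

Theorem 3 is already two-sided. Inequality (11) holds for every choice satisfying (7), so $\dim T+\|u\|^2+D(M)$ can never be smaller than $\delta$. The remaining two bounds in (8) are also of the best possible form.

**Theorem 8** *For every $A\ge1$ there are $\alpha,c_A,C_A>0$ with the following property. Let $R$ be the $L_1$ norm, let $p$ be large, and let $\theta^*$ have $s=\lceil\alpha p\rceil$ nonzero entries. If (7) holds and $\dim T+\|u\|^2\le A\delta$, then*

$$D(\lambda M)\ge c_A\delta e^{-C_A\lambda^2}\quad(\lambda\geq 1),\qquad\mathbb E\|g_E\|_M^2\ge c_A\log(2+\delta).$$

*Proof:* We have $\delta\le2s\log(p/s)+\frac32s+1$ [9, 10], so we can choose $\alpha$ with $A\delta\le p/2$. Then $\dim E\ge p/2$. Also $\tau^2s\le\|u\|^2\le p/2$, so $\tau^2\le1/(2\alpha)$. By (7) and symmetry, $M\subseteq[-\tau,\tau]^p$.

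Since $\operatorname{tr}P_E\ge p/2$, at least $p/3$ of the vectors $P_Ee_j$ have length at least $1/2$. Therefore

$$D(\lambda M)\ge\frac p3\,\mathbb E\big(\tfrac12|g_1|-\lambda\tau\big)_+^2\ge cp\,e^{-C\lambda^2\tau^2}.$$

For each $j$, at most $64$ indices $l$ satisfy $|\langle P_Ee_j,P_Ee_l\rangle|\ge1/8$. So at least $cp$ of the vectors $P_Ee_j$ are mutually $1/2$-separated. Sudakov's minoration [16] gives

$$\mathbb E\|g_E\|_M\ge\tau^{-1}\mathbb E\|g_E\|_\infty\ge c\tau^{-1}\sqrt{\log p}.$$

Both claims follow because $\delta\le p$. ∎

## 5 Application to Subsampled Fourier Designs

Let $U\in\mathbb R^{N\times p}$ satisfy

$$U^TU=NI,\qquad \max_{i,j}|U_{ij}|\le K,\qquad N\le2p .$$

Examples are the Hadamard matrix, the rescaled cosine transform, and the Fourier matrix written as $2p$ real cosine and sine rows. Draw rows $f_1,\dots,f_n$ of $U$ independently and uniformly. Let $X$ have rows $\xi\odot f_i$, where $\xi\in\{\pm1\}^p$ is a single sign vector and $\odot$ is the entrywise product. We consider two settings:

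**(A)** $R$ is any norm, and $\xi$ is uniformly random and independent of the rows.

**(B)** $R$ is invariant under sign changes, and $\xi=(1,\dots,1)$.

**Theorem 9** *Fix $\theta^*\ne0$ and $0<\eta\le\frac12$, and put $\ell=\log(2p/\eta)$. In either setting, suppose that*

$$n\ge C_K(\delta+\ell)\,\ell .\tag{12}$$

*Then, with probability at least $1-\eta$,*

$$\|Xv\|\ge c_K\,\ell^{-6}\sqrt n\,\|v\|\qquad\text{for all }v\in\mathcal T_R(\theta^*).\tag{13}$$

*The constants depend only on $K$. On this event, whenever $\|\omega\|\le\epsilon$, the estimator (1) satisfies $\|\hat\theta-\theta^*\|\le2\ell^6\epsilon/(c_K\sqrt n)$. In particular, recovery is exact when $\epsilon=0$.*

The proof is in the supplementary material. It uses the golfing scheme of Gross [12], with the decreasing batch sizes of Candès and Plan [7]. Theorem 7 is what allows the batches to decrease. Each round shrinks the single scalar $|\langle u,v\rangle|$, and by (8) and (9) this shrinks the width of the whole off-model part geometrically.

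**Theorem 10** *Let $p\ge16$ be a power of two, let $U$ be the Walsh–Hadamard matrix, and let $4\le d\le p$. If $n\le c(d+\log p)\log p$, then there are a norm and a signal with $\delta\le d$ for which noiseless recovery in setting (A) fails with probability greater than $1/p$.*

**Remark:** At $\eta=1/p$, Theorems 9 and 10 determine the worst-case sample complexity over all norms up to a constant. Particular norms can do better: $O(s\log p)$ rows suffice for the $L_1$ norm [7]. We do not claim that the exponent $6$ in (13) is optimal.

For the generalized Dantzig selector with $\lambda_n\ge R^*(X^T\omega)$, the error $v$ lies in $\mathcal T$ and satisfies $\|Xv\|^2\le2\lambda_nR(v)$. So (13) gives $\|v\|\le2c_K^{-2}\ell^{12}\Psi_R(\theta^*)\lambda_n/n$.

## 6 Conclusions

At any fixed nonzero signal, the tangent cone of an arbitrary norm lies inside that of a decomposable semi-norm with comparable statistical dimension. The semi-norm is built from one subgradient, the Gaussian barycenter of the normal cone. This makes dual certificate arguments available for all norms. For randomly signed Hadamard designs, it yields the optimal worst-case sample complexity.

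## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[2] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[3] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[4] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

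[8] E. Candès and B. Recht. Simple bounds for recovering low-complexity models. *Math. Program.*, 2013.

[9] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[10] S. Chen and A. Banerjee. Structured estimation with atomic norms: General bounds and applications. *NIPS*, 2015.

[11] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

[12] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[13] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.

[14] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*, 2017.

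[15] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] A. Lewis and H. Sendov. Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.*, 2001.

[18] V. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.

[19] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[20] S. Oymak, B. Recht, and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. arXiv:1506.03521.

[21] G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

[22] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

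[23] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[24] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[25] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

---

# Supplementary Material

## 1 Proof of Lemma 5

**(a)** Put $L'=5L$ and $g=g_F$. Let $Z\sim\nu_{L'}$ be independent of $g$, and set $Y=2Z+g$. Let $r(y)$ be $y$ minus its projection onto $L'$.

The field $V(z)=z-\mathbb E\,r(2z+g)$ satisfies $z+V(z)\in L'$, so Lemma 2(b) applies. It gives

$$\Delta(L')\le2\,\mathbb E\langle g,r(Y)\rangle-\mathbb E\langle Z,r(Y)\rangle\le2\,\mathbb E\langle Y,r(Y)\rangle .$$

The second inequality uses $\mathbb E\langle Z,r(Y)\rangle\ge0$, which holds because $r$ is monotone and $\mathbb EZ=0$.

Fix $y$, and write $r=r(y)$ and $t=\operatorname{dist}(y,L'/2)$. We have

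$$h_{L'}(r)=\langle y-r,r\rangle,\qquad \langle y,r\rangle\le\tfrac12h_{L'}(r)+t\|r\|.$$

Together these give $\langle y,r\rangle\le2t\|r\|-\|r\|^2\le t^2$. By Lemma 1(b),

$$\Delta(L')\le2\,\mathbb E\operatorname{dist}^2\big(\sqrt5\,g,\tfrac52L\big)=10\,D\big(\tfrac{\sqrt5}2L\big)\le10\,D(L).$$

**(b)** Put $M=L\cap E$. For $y\in F\cap E^\perp$, consider a fiber $Q=(L-y)\cap E$ of positive measure. Let $a\in Q$ be the mean of $\nu_Q$. By Jensen's inequality,

$$\gamma_E(Q-a)=\int_Qe^{\langle x,a\rangle-\|a\|^2/2}\,d\gamma_E(x)\ge e^{\|a\|^2/2}\gamma_E(Q).$$

Since $\frac12(Q-a)+\frac12(a-Q)\subseteq M$, log-concavity of $\gamma_E$ gives $\gamma_E(M)\ge\gamma_E(Q-a)$.

The fiber of $3L$ over $y$ contains $a+2M$. By symmetry of $M$,

$$\gamma_E(a+2M)\ge e^{-\|a\|^2/2}\gamma_E(2M)\ge\gamma_E(Q)\,\frac{\gamma_E(2M)}{\gamma_E(M)} .$$

Integrate over $y$, and apply Lemma 1(c) to both $M$ and $L$. This gives

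$$\Delta(2M)\log2\le\log\frac{\gamma_E(2M)}{\gamma_E(M)}\le\log\frac{\gamma_F(3L)}{\gamma_F(L)}\le\Delta(L)\log3 .$$

**(c)** For a subspace $E\subseteq F$, write $G(E)=\gamma_E(L\cap E)$, with $G(\{0\})=1$. Let $A$ be a large universal constant, and choose $E$ to maximize $A^{\dim E}G(E)$. A maximizer exists by compactness.

Let $e\in E$ be a unit vector. The marginal density of $\nu_{L\cap E}$ along $e$, evaluated at zero, is

$$\frac{G(E\cap e^\perp)}{\sqrt{2\pi}\,G(E)}\le \frac A{\sqrt{2\pi}}.$$

By Lemma 1(d) with $k=1$, the variance along $e$ is at least $c/A^2$. This gives $c_0$.

Suppose now that $E$ has codimension $k>4\Delta(L)$. Let $F_0=F\cap E^\perp$. Let $f$ be the density of the marginal of $\nu_L$ on $F_0$, and let $\Sigma$ be its covariance. Lemma 1(a) gives $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le\Delta(L)$. Hence the eigenvectors of $\Sigma$ with eigenvalue at least $1/2$ span a subspace $F_1$ of dimension $j\ge k/2$.

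Let $f_2$ be the marginal density on $F_0\cap F_1^\perp$, with $f_2(0)=1$ if that subspace is trivial. Apply Lemma 1(d) to $f$ and $f_2$, which are even and log-concave:

$$\frac{G(E\oplus F_1)}{G(E)}=(2\pi)^{-j/2}\frac{f_2(0)}{f(0)}\ge C^{-k}\sqrt{\det\Sigma|_{F_1}}\ge C_1^{-j}.$$

Here $C_1$ does not depend on $A$. For $A>C_1$, this contradicts the choice of $E$. ∎

## 2 Proof of Lemma 6

Write $\Delta=\Delta(M)$. We use stochastic localization as presented in [3, Section 2]. Started from $\nu_M$, it produces random probability measures proportional to $e^{\langle\zeta_t,x\rangle-t\|x\|^2/2}\,d\nu_M(x)$. Their means $a_t\in M$ and covariances $A_t$ satisfy

$$a_0=0,\qquad da_t=A_t\,dB_t,\qquad dA_t=\sum_iH_i\,dB_{i,t}-A_t^2\,dt .$$

Here $B_t$ is a Brownian motion in $E$, and $H_i=\mathbb E_t[y_i\,yy^T]$, where $y=x-a_t$ and $\mathbb E_t$ refers to the measure at time $t$.

Lemma 1(a) gives $A_t\preceq I/(1+t)$. It also gives

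$$\sum_iH_i^2\preceq4I .\tag{S.1}$$

To see this, fix a unit vector $e$ and put $S=\mathbb E_t[\langle y,e\rangle yy^T]$. Then

$$\sum_i\|H_ie\|^2=\|S\|_{\mathrm{HS}}^2=\mathbb E_t\big[\langle y,e\rangle\langle Sy,y\rangle\big]\le\big(\operatorname{Var}_t\langle Sy,y\rangle\big)^{1/2}\le2\|S\|_{\mathrm{HS}} .$$

For $0\le t\le1$ and integers $j\ge0$, define

$$m_j(t)=\mathbb E\operatorname{tr}(c_0I-A_t)_+^{2j+1}.$$

The quantity $\mathbb E\operatorname{tr}(I/(1+t)-A_t)$ starts at $\Delta$, and its derivative is $\mathbb E\operatorname{tr}(A_t^2-I/(1+t)^2)\le0$. Since $c_0\le1/2$, this gives $m_0(t)\le\Delta$.

For $j\ge1$, the function $\chi(x)=(c_0-x)_+^{2j+1}$ is $C^2$, and $\chi''$ is nonnegative and monotone. Work in an eigenbasis of $A$, with eigenvalues $\lambda_k$. The second derivative of $\operatorname{tr}\chi(A)$ in a symmetric direction $H$ is [17]

$$\sum_{k,l}H_{kl}^2\,\frac{\chi'(\lambda_k)-\chi'(\lambda_l)}{\lambda_k-\lambda_l}\le\sum_{k,l}H_{kl}^2\big(\chi''(\lambda_k)+\chi''(\lambda_l)\big)=2\operatorname{tr}\big(\chi''(A)H^2\big).$$

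Itô's formula and (S.1) therefore give

$$m_j'\le(2j+1)(8j+1)\,m_{j-1}\le27j^2m_{j-1},\qquad m_j(0)=0.$$

By induction, $m_j(t)\le\Delta(27t)^jj!$. For $x\ge0$ we have $(c_0/2-x)_+^2\le(2/c_0)^{2j}(c_0-x)_+^{2j+1}$. Choosing $j=\lfloor c_0^2/(108et)\rfloor$ gives

$$\mathbb E\operatorname{tr}\big(\tfrac{c_0}2I-A_t\big)_+^2\le e\Delta\,e^{-c/t}.\tag{S.2}$$

Let $A_t'=A_t+(\frac{c_0}2I-A_t)_+\succeq\frac{c_0}2I$. We use the following comparison [3, Proposition 3.2]. If $\Sigma_s$ is bounded, continuous and adapted, with $\Sigma_s\Sigma_s^T\succeq\rho^2I$, then $\mathbb E\varphi(\rho B_t)\le\mathbb E\varphi(\int_0^t\Sigma_s\,dB_s)$ for convex $\varphi$ of polynomial growth. Since $a_t\in M$, it follows from (S.2) that

$$\mathbb E\operatorname{dist}^2\big(\tfrac{c_0}2B_t,M\big)\le\mathbb E\Big\|\int_0^t(A_s'-A_s)\,dB_s\Big\|^2\le et\Delta\,e^{-c/t}.$$

Setting $\lambda=2/(c_0\sqrt t)$ proves the first claim for $\lambda\ge2/c_0$. For $1\le\lambda\le2/c_0$, it follows from $D(\lambda M)\le D(M)\le\Delta$.

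For every unit vector $e\in E$, we have $h_M(e)^2\ge\langle A_0e,e\rangle\ge c_0$. So $M$ contains the ball of radius $\sqrt{c_0}$ in $E$, and

$$\|g_E\|_M\le\lambda+c_0^{-1/2}\operatorname{dist}(g_E,\lambda M).$$

Taking $\lambda^2=C\log(2+\Delta)$ proves the second claim. ∎

## 3 Proof of Theorem 9

In this proof, constants may depend on $K$, and the constant in (12) is chosen last. The $\sigma_i$ are independent uniform signs. Besides symmetrization, the contraction principle and Sudakov's minoration [16], we use four known facts.

**(T1)** A convex $\rho$-Lipschitz function of independent uniform signs exceeds its mean by $C\rho\sqrt t$ with probability at most $2e^{-t}$ [5].

**(T2)** Let $Z\ge0$ be a supremum of centered empirical means of $m$ i.i.d. samples, over functions whose absolute values and variances are at most $B$. Then $\mathbb P(Z>2\mathbb EZ+\frac1{10})\le e^{-cm/B}$. This is a case of Talagrand's inequality [5].

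**(T3)** For $x_i\in\mathbb R^p$, Rudelson's inequality [22] states that

$$\mathbb E\Big\|\sum_i\sigma_ix_ix_i^T\Big\|_{\rm op}\le C\sqrt{\log2p}\,\max_i\|x_i\|\,\Big\|\sum_ix_ix_i^T\Big\|_{\rm op}^{1/2}.$$

**(T4)** Let $\mathcal F\subseteq[-B,B]^N$ and $0<\varepsilon\le B$. Suppose that $\mathbb E\sup_{f\in\mathcal F}\sum_{i\in I}\sigma_if(i)<\varepsilon|I|/4$ whenever $|I|>d$. Then $\mathcal F$ has an $\varepsilon$-net in $\|\cdot\|_\infty$ of log-cardinality at most $Cd\log^2(2NB/\varepsilon)$. Indeed, no such $I$ is shattered with margin $\varepsilon/4$, so the covering bound of [1] applies. This use of [1] follows [23].

### Step 1: A shrinking family of sets

Take $u$ from Theorem 7, and put

$$\bar u=-u/\|u\|,\qquad \delta_k=4^{-k}\delta,\qquad Q_k=\{v\in\mathcal T\cap\mathbb B:\langle\bar u,v\rangle\le4^{-k}\}.$$

Note that $Q_0=\mathcal T\cap\mathbb B$. We construct an orthogonal splitting $T\oplus E$ and decreasing symmetric convex sets $W_k\subseteq E\cap\mathbb B$ such that

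$$\dim T\le C\delta,\qquad P_EQ_k\subseteq W_k,\qquad w(W_k)\le C\sqrt{\ell\delta_k}.\tag{S.3}$$

They will have one further property. For any fixed symmetric $W\subseteq W_k\cap\rho\mathbb B$, rows $f_1,\dots,f_m$ of $U$ and unit vector $\alpha\in\mathbb R^m$, with probability at least $1-2e^{-t}$ over $\xi$,

$$Y_\alpha(W):=\mathbb E_\sigma\,h_W\Big(\sum_i\sigma_i\alpha_i\,\xi\odot f_i\Big)\le C\sqrt{\ell\delta_k}+C\rho\sqrt t .\tag{S.4}$$

In both settings we use $\mathbb E\|\sum_i\sigma_i\alpha_if_i\|_\infty\le K\sqrt{2\ell}$.

*Setting (A).* Use the splitting of Theorem 7, and let

$$W_k=\{x\in E\cap\mathbb B:h_M(x)\le4^{-k}\|u\|\}.$$

By (9), $P_EQ_k\subseteq W_k$. By (8) with $\lambda=2^k$,

$$w(W_k)\le\lambda4^{-k}\|u\|+\sqrt{D(\lambda M)}\le C\sqrt{\delta_k}.\tag{S.5}$$

Contraction gives $\mathbb E_\xi h_W(\xi\odot y)\le C\|y\|_\infty w(W)$, so $\mathbb E_\xi Y_\alpha(W)\le C\sqrt{\ell\delta_k}$. As a function of $\xi$, $Y_\alpha(W)$ is convex. It is also $K\rho$-Lipschitz, because $\mathbb E_\sigma\|x\odot\sum_i\sigma_i\alpha_if_i\|^2\le K^2\|x\|^2$. So (T1) gives (S.4).

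*Setting (B).* Start from the same sets, and let $S=\operatorname{supp}\theta^*$. The cone $\mathcal T$ contains an $|S|$-dimensional orthant [10, Lemma 6], so $|S|\le2\delta$. Hence $I=S\cup\{j:\|P_Te_j\|>\frac12\}$ has at most $C\delta$ elements.

Sign changes outside $S$ preserve $\mathcal N$. They therefore fix $b$ and $u$, and preserve $Q_k$. For $v\in Q_k$, every sign change of $v_{I^c}$ is thus half the difference of two points of $Q_k$, and its projection onto $E$ lies in $W_k$. By (S.5),

$$C\sqrt{\delta_k}\ge w(W_k)\ge\sum_{j\notin I}|v_j|\,\mathbb E|\langle g,P_Ee_j\rangle|\ge c\|v_{I^c}\|_1 .$$

Now replace $T$ by $\mathbb R^I$, $E$ by $\mathbb R^{I^c}$, and $W_k$ by $\{x\in E\cap\mathbb B:\|x\|_1\le C\sqrt{\delta_k}\}$. Then (S.3) holds, and (S.4) holds deterministically by Hölder's inequality.

### Step 2: Three properties of the signs

Call the $N$ vectors $\xi\odot f$, with $f$ a row of $U$, the *signed rows*. Let $[v]\in\mathbb R^N$ list their inner products with $v$. We show that the following three properties hold together with probability at least $1-\eta/2$ over $\xi$.

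**(G1)** *With $\Lambda=C(\delta+\ell)$, every signed row $a$ satisfies $\|P_Ta\|\le\sqrt\Lambda$ and $h_{W_0}(a)\le\sqrt\Lambda$.*

In setting (A), both quantities are convex $K$-Lipschitz functions of $\xi$ with mean at most $C\sqrt\delta$. Apply (T1) and a union bound. In setting (B), the bounds are immediate.

Next put $\varepsilon_j=2^j/100$, and let $J\le C\ell$ be the first index $j\ge0$ with $\varepsilon_j\ge2\sqrt\Lambda/\ell$.

**(G2)** *There is a deterministic $k_*$ with $4^{k_*}\le C\ell^5$ such that, for $0\le j\le J$, the set $[W_{k_*}]$ has an $\varepsilon_j$-net in $\|\cdot\|_\infty$ whose size $N_j$ satisfies $\log N_j\le\Lambda/(\ell\varepsilon_j)^2$.*

Fix $k$ and $\varepsilon=\varepsilon_j$. Let $W'=W_k\cap\rho\mathbb B$, where $\rho=c\varepsilon/\sqrt\ell$. For each nonempty set $I$ of signed rows, apply (S.4) with constant coefficients and $t=C\ell|I|$. If $c$ is small, a union bound gives, for all $I$,

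$$\mathbb E_\sigma h_{2W'}\Big(\sum_{a\in I}\sigma_aa\Big)\le C\sqrt{\ell\delta_k|I|}+\varepsilon|I|/8 .$$

So (T4) applies to $[2W']$ with $d=C\ell\delta_k/\varepsilon^2$ and $B=C\sqrt\Lambda$. By Sudakov's minoration and (S.3), $W_k$ is covered by at most $\exp(C\ell^2\delta_k/\varepsilon^2)$ translates of $2W'$. Thus $[W_k]$ has an $\varepsilon$-net of log-cardinality at most $C\ell^3\delta_k/\varepsilon^2$.

Take $k_*$ to be the least $k$ with $C\ell^3\delta_k\le\Lambda/\ell^2$. A union bound over $j\le J$ proves (G2).

For $0\le k\le k_*$, put $m_k=\lfloor n/(16(k+1)^2)\rfloor$, so that $\sum_km_k\le n/8$. We have $(k+1)^2\le4^k$ and $(k_*+1)^2\le C\ell$. So (12) gives

$$m_k\ge C_1(\ell\delta_k+\Lambda),\tag{S.6}$$

where $C_1$ is as large as we wish.

**(G3)** *Let $\hat\Sigma$ be the empirical second-moment matrix of $m_k$ independent signed rows. For all $k\le k_*$ and all unit vectors $z$, $\mathbb E\,h_{Q_k}((I-\hat\Sigma)z)\le\frac1{25}$, where the expectation is over the rows.*

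Write $m=m_k$, and let $\Gamma=\sup_{\|\alpha\|\le1}Y_\alpha(W_k)$ for the sampled rows. A variance calculation for the $T$ component, and symmetrization for the $E$ component, give

$$\mathbb E\,h_{Q_k}((I-\hat\Sigma)z)\le\sqrt{\Lambda/m}+2\sqrt{\mathbb E\Gamma^2/m}.\tag{S.7}$$

To bound $\Gamma$, fix the rows $f_i$ and a small constant $\kappa$, with $\kappa m\ge1$. The map $\alpha\mapsto Y_\alpha$ is a semi-norm. Split $\alpha$ into its $\lceil\kappa m\rceil$ largest entries and the rest.

The remaining entries are at most $(\kappa m)^{-1/2}$ in absolute value. By contraction, they contribute at most $\kappa^{-1/2}Y_{\alpha^0}$, where $\alpha^0=m^{-1/2}(1,\dots,1)$. The largest entries contribute at most twice the maximum of $Y$ over $\frac12$-nets of the $\lceil\kappa m\rceil$-dimensional coordinate spheres. These nets have at most $\exp(C\kappa m\log(e/\kappa))$ points in total. By (S.4),

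$$\Gamma\le\Gamma_0:=C\kappa^{-1/2}\big(\sqrt{\ell\delta_k}+\sqrt\ell\big)+C\sqrt{\kappa m\log(e/\kappa)},$$

except with probability $\eta/(10p(k_*+1))$ over $\xi$.

Now use Fubini's theorem and Markov's inequality. Outside a set of $\xi$ of probability $\eta/10$, the probability over the rows that $\Gamma>\Gamma_0$ is at most $1/p$, for every $k\le k_*$. Since $\Gamma\le K\sqrt p$ always, it follows that $\mathbb E\Gamma^2\le\Gamma_0^2+K^2$. Choose $\kappa$ small and then $C_1$ large. Then (S.6) and (S.7) give (G3).

From now on, fix $\xi$ satisfying (G1)–(G3).

### Step 3: Golfing

Regard the rows of $X$ as the first $n$ terms of an infinite i.i.d. sequence. For $k=0,\dots,k_*+1$, we construct $z_k\in\mathcal T$ with $\|z_k\|\le4^{-k}$ and

$$\langle\bar u,v\rangle\le\langle z_k,v\rangle+\beta_k\|X^{(k)}v\|\qquad\text{for all }v\in\mathcal T,\tag{S.8}$$

where $X^{(k)}$ consists of the rows drawn before stage $k$. Start with $z_0=\Pi_{\mathcal T}\bar u$, the projection of $\bar u$ onto $\mathcal T$, and $\beta_0=0$.

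At stage $k$, draw fresh batches $X'$ of $m_k$ rows until

$$h_{Q_k}(r)\le\tfrac15\|z_k\|\quad\text{and}\quad\|X'z_k\|^2\le2m_k\|z_k\|^2,\qquad\text{where } r=z_k-m_k^{-1}X'^TX'z_k .$$

The constraint $\langle\bar u,v\rangle\le4^{-k}$ is strictly feasible at $v=0$. So Lagrange duality gives $t\ge0$ with

$$\|\Pi_{\mathcal T}(r-t\bar u)\|+t\,4^{-k}=h_{Q_k}(r)\le4^{-k}/5 .$$

In particular, $t\le1/5$. Put $z_{k+1}=\Pi_{\mathcal T}(r-t\bar u)/(1-t)$, which has norm at most $4^{-k-1}$. For $v\in\mathcal T$,

$$\langle z_k,v\rangle\le(1-t)\langle z_{k+1},v\rangle+t\langle\bar u,v\rangle+\sqrt2\,4^{-k}m_k^{-1/2}\|X'v\| .$$

Substituting into (S.8) proves (S.8) at stage $k+1$, with $\beta_{k+1}=\frac54(\beta_k+\sqrt2\,4^{-k}m_k^{-1/2})$. Summing this recursion gives

$$\beta_{k_*+1}\le C(5/4)^{k_*}/\sqrt n.$$

We next count the rows used. By (G1), $|\langle a,v\rangle|\le2\sqrt\Lambda$ for all signed rows $a$ and all $v\in Q_0$. So for $z,v\in Q_0$, the function $\langle a,z\rangle\langle a,v\rangle$ has absolute value and variance at most $4\Lambda$.

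By (G3), (T2) and Bernstein's inequality, a batch is rejected with conditional probability at most $e^{-2\mu m_k}$. Here $\mu=c/\Lambda$, and $\mu m_k\ge1$ by (S.6). The number $n_k$ of rows drawn at stage $k$ therefore satisfies

$$\mathbb E\big[e^{\mu n_k}\mid\text{past}\big]\le\frac{e^{\mu m_k}}{1-e^{-\mu m_k}}\le e^{2\mu m_k}.$$

Hence $\mathbb P(\sum_kn_k>n)\le e^{-3\mu n/4}\le\eta/4$.

Outside this event, only rows of $X$ are used. By (S.8), every unit vector $v\in\mathcal T\setminus Q_{k_*}$ then satisfies

$$\|Xv\|\ge\frac{3\cdot4^{-k_*-1}}{\beta_{k_*+1}}\ge c\,5^{-k_*}\sqrt n\ge c\,\ell^{-6}\sqrt n .\tag{S.9}$$

### Step 4: The remaining vectors

We show that $\|Xv\|\ge\sqrt n/2$ for all unit vectors $v\in Q_{k_*}$, with probability at least $1-\eta/4$. This is an analogue of the weak restricted isometry property of [7], and the proof uses level sets as in [14].

Write $W=W_{k_*}$, and let $a_1,\dots,a_n$ be the rows of $X$. For a function on the signed rows, let $\|\cdot\|_N$ be its root mean square over all of them, and $\|\cdot\|_n$ its root mean square over the sample. Thus $\|[v]\|_N=\|v\|$.

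For $f\in[W]$ and $0\le j\le J$, choose a net point $f^j$ from (G2) within $\varepsilon_j$ of $f$. Since $N_J=1$ and $W$ is symmetric, we can take $f^J=0$. Put

$$\varphi_j=f^j\,\mathbb I\{|f^j|\ge2\varepsilon_j\},\qquad\psi_j=\varphi_j-\varphi_{j+1}.$$

Pointwise, $|\varphi_j-f|\le3\varepsilon_j$ and $|\varphi_j|\le2|f|$, and $\varphi_j$ vanishes where $|f|<\varepsilon_j$. Consequently,

$$|\psi_j|\le9\varepsilon_j\,\mathbb I\{|f|\ge\varepsilon_j\},\qquad\sum_{j<J}\psi_j^2\le108f^2,\qquad|\varphi_j^2-\varphi_{j+1}^2|\le36\varepsilon_j|f| .\tag{S.10}$$

For $j<J$ there are at most $N_jN_{j+1}$ pairs $(\varphi_j,\varphi_{j+1})$, and

$$\varepsilon_j\sqrt{\log(2N_jN_{j+1})}\le C\sqrt\Lambda/\ell .\tag{S.11}$$

Define

$$Z=\sup_{x\in T\cap\mathbb B,\ f\in[W]}\Big|\,\|[x]+\varphi_0\|_n^2-\|[x]+\varphi_0\|_N^2\Big|,\qquad S=\sup_{v\in(T\cap\mathbb B)\cup W}\|[v]\|_n .$$

Taking $x=0$ or $f=0$ shows that $S\le2+\sqrt Z$. Symmetrize $Z$, expand the square and condition on the sample. There are three Rademacher sums to bound.

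*The sum with terms $[x]^2$.* By (T3) and (G1), its expected supremum is at most $C\sqrt{\Lambda\ell n}\,S$.

*The sum with terms $\varphi_0^2$.* Write $\varphi_0^2=\sum_{j<J}(\varphi_j^2-\varphi_{j+1}^2)$. By (S.10), the $j$th increment has Euclidean length at most $36\varepsilon_j\sqrt n\,S$ on the sample. The maximal inequality for finite sets and (S.11) bound the total by $CJ\sqrt{\Lambda n}\,S/\ell\le C\sqrt{\Lambda n}\,S$.

*The cross sum.* Its supremum over $x$ is at most $2\sum_{j<J}G(\psi_j)$, where

$$G(\psi)=\Big\|\sum_i\sigma_i\psi(a_i)P_Ta_i\Big\|.$$

By (G1), $\mathbb E_\sigma G(\psi_j)\le\sqrt{\Lambda n}\,\|\psi_j\|_n$. By (S.10), these means sum to at most $C\sqrt{\Lambda nJ}\,S$ for every $f$. Each $G(\psi_j)$ is convex and $9\varepsilon_j\sqrt n\,S$-Lipschitz in $\sigma$. So by (T1) and (S.11), the largest deviation from the mean at level $j$ has expectation at most $C\sqrt{\Lambda n}\,S/\ell$. The total is at most $C\sqrt{\Lambda\ell n}\,S$.

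Combining the three bounds,

$$\mathbb EZ\le C\sqrt{\Lambda\ell/n}\,\big(2+\sqrt{\mathbb EZ}\big).$$

So (12) gives $\mathbb EZ\le1/20$. The functions $([x]+\varphi_0)^2$ have absolute value and variance at most $C\Lambda$. By (T2), $Z\le1/4$ with probability at least $1-\eta/4$.

On this event, take a unit vector $v\in Q_{k_*}$, and put $x=P_Tv$ and $f=[P_Ev]$. Since $|\varphi_0-f|\le0.03$,

$$\|Xv\|/\sqrt n\ge\sqrt{0.97^2-1/4}-0.03\ge1/2 .$$

Together with (S.9), this proves (13). The error bound follows because $\hat\theta-\theta^*\in\mathcal T$ and $\|X(\hat\theta-\theta^*)\|\le2\epsilon$. ∎

## 4 Proof of Theorem 10

Index the coordinates by the group $\mathbb F_2^{\log_2p}$, so that the rows of $U$ are its characters. The restriction of a random row to a subgroup $G$ is a uniformly random character of $G$. We give one example for each term of the bound. The first is the coupon-collector obstruction of [24].

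Let $k$ be the largest power of two with $k\le d-2$, so that $k\ge\max\{2,d/4\}$. Choose a subgroup $G$ of size $k$, and take

$$R(x)=\|x_G\|_\infty+A\|x_{G^c}\|_1,\qquad\theta^*=e_0 .$$

For large $A$, we have $\delta\le\mathbb E\operatorname{dist}^2(g,\partial R(\theta^*))\le k+2\le d$. With probability $(1-1/k)^n\ge e^{-2n/k}$, no sampled row is trivial on $G$. Then $X\xi_G=0$ and $R(\theta^*-\frac12\xi_0\xi_G)<R(\theta^*)$, so recovery fails. A failure probability of at most $1/p$ therefore requires $n\ge\frac k2\log p$.

Next, let $t\ge2$ be a power of two with $\frac14\log_2p<t\le\frac12\log_2p$. Let $\theta^*$ be the unit vector proportional to the indicator of a subgroup $G$ of size $t$, and take

$$R(x)=|\langle\theta^*,x\rangle|+A\operatorname{dist}(x,\mathbb R\theta^*).$$

For large $A$, we have $\delta\le3$. With probability $2^{-t}(1-1/t)^n\ge p^{-1/2}e^{-2n/t}$, the signs equal $1$ on $G$ and no sampled row is trivial on $G$. Then $X\theta^*=0$, and recovery fails. A failure probability of at most $1/p$ therefore also requires $n\ge\frac t4\log p\ge c\log^2p$.

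If $n\le c(d+\log p)\log p$ with $c$ small enough, at least one of these two requirements is violated. ∎
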